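# Whitney's Approximation Theorem Fails at Order One: Randomized Retractions and Smooth Maps Between Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a Banach space with a shrinking Schauder basis and an equivalent analytic norm on which Whitney's approximation theorem fails for the first derivative. The space carries a $C^1$ self-map whose derivative cannot be approximated, uniformly on the unit ball, by derivatives of $C^2$ maps, or even by locally uniformly continuous derivatives. Thus the unconditional basis in the theorems of Moulis and of Azagra, Fry, Gómez Gil, Jaramillo and Lovo cannot be replaced by a Schauder basis. Additional smoothness does not help: for all $1\le\gamma<\gamma'$, some $C^\gamma$ self-map lies at positive $C^1$ distance from all $C^{\gamma'}$ maps. The $C^1$ example is the barycenter of a measure-valued map, built from a Lipschitz randomized retraction onto the branches of a tree.

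**Keywords:** Approximation Theory, Smooth Maps on Banach Spaces, Wasserstein Space, Barycenters.

## 1. Introduction

Approximation theorems of Whitney type allow a differentiable map to be replaced by a smoother one while hardly changing its derivatives. At order one, Whitney's theorem [19] states that for each $C^1$ map $F$ between Euclidean spaces and each continuous function $\varepsilon>0$ there is an analytic map $G$ with

$$\|F(x)-G(x)\|\le\varepsilon(x)\quad\text{and}\quad\|DF(x)-DG(x)\|\le\varepsilon(x)\qquad\text{for all }x.\tag{1.1}$$

For maps between Banach spaces $X$ and $Y$, (1.1) is known as *$C^1$-fine approximation*. Suppose that $X$ is separable and has a $C^k$ bump, that is, a non-zero $C^k$ function with bounded support. Then the first inequality can always be achieved with $G\in C^k$, by work going back to Kurzweil [12] and to Bonic and Frampton [5].

The second inequality is harder, because partitions of unity distort derivatives. Moulis [14] obtained it in 1971 on $c_0$ and on the spaces $\ell_{2n}$. Azagra, Fry, Gómez Gil, Jaramillo and Lovo [3] extended her theorem to every $X$ with a Lipschitz $C^k$ bump and an *unconditional* basis. Hájek and Johanis [7] removed the basis assumption on $X$ for special targets, including $\mathbb R$ and the spaces with an unconditional basis and separable dual. Analytic versions are studied in [4, 18], and [8, Chapter 7] surveys the subject. These works leave the general question open.

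> *Let $X$ be a separable Banach space with a Lipschitz $C^k$ bump, $2\le k\le\infty$. Can every $C^1$ map from $X$ into a Banach space be $C^1$-finely approximated by $C^k$ maps?*

In [7], the positive results are deduced from smooth Lipschitz approximation of Lipschitz maps. A failure of that property would not decide the question, since a $C^1$ map, unlike a Lipschitz map, is almost affine near each point. We show that the answer is negative for every $k$, even when $X$ has a Schauder basis and an analytic norm.

**Result 1** (Theorem 3.2, informal statement). *There are Banach spaces $X,Y$ with shrinking bases and equivalent analytic norms, and a $C^1$ map $F:X\to Y$, such that*

$$\sup_{\|x\|<1}\|DF(x)-DG(x)\|>1\tag{1.2}$$

*for every $G$ whose derivative is locally uniformly continuous.*

The construction uses the randomization principle of Kratsios, Liu, Lassas, de Hoop and Dokmanić [11]. They avoid topological obstructions by letting a map output probability measures, and they return to the target through a barycenter map. Our $X$ contains one copy of a space $E$ for each branch of a tree, and $F$ has to read its input along the right branch. The set of branches is totally disconnected, so no continuous rule can select that branch. We select it at random instead, and prove that the resulting law is a Lipschitz function of $x$ in the Wasserstein distance. Such measure-valued retractions come from Lipschitz extension theory [13, 15, 1]. In [11] they are used on doubling sets, whereas our set is infinite-dimensional.

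Randomization enters a second time when we average a proposed approximant over a random branch. The average suppresses the low-degree terms of its Taylor expansion, but it does not affect $F$. This second step also applies to maps which are already very smooth.

**Result 2** (Theorem 3.3, informal statement). *For all $1\le\gamma<\gamma'<\infty$ there are spaces as above and a $C^\gamma$ map $F$ such that (1.2) holds for every $G$ which is locally of class $C^{\gamma'}$.*

Several other ingredients have precedents. Our Ramsey argument uses Kalton's interlacing of finite sets [10]. Tree sums of Banach spaces go back to James [9]; see also [2]. The decomposition of a tree into heavy paths is due to Sleator and Tarjan [17]. The fact that upper $\ell_r$ estimates suppress polynomials of degree below $r$ is classical [16, 5].

**Applications.** We deduce that:

- a single space carries all these examples;
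- diffeomorphisms of a Banach space with an analytic norm cannot always be smoothed in the $C^1$ topology;
- no class of smooth models is universal for operators on our space when derivatives are fitted on a ball.

Our spaces are not reflexive, and we do not decide the question for reflexive $X$.

**Outline.** Section 2 defines the spaces. Section 3 states the theorems, and Section 4 derives the applications. The proofs of the theorems are in Section 5.

## 2. Definitions and Background

Section 2.1 fixes terminology and recalls the results we use. Sections 2.2 and 2.3 construct the target and source spaces.

### 2.1 Smoothness and Barycenters

Banach spaces are real, $B_X$ is the open unit ball, and derivatives are Fréchet derivatives. For $\gamma\ge1$, a map is of class $C^\gamma$ if it is $C^{\lfloor\gamma\rfloor}$ and its derivative of order $\lfloor\gamma\rfloor$ is bounded and $(\gamma-\lfloor\gamma\rfloor)$-Hölder on bounded sets. A map $G$ has an *expansion of order $\gamma$ at $x$* if
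$$G(x+h)=\Phi(h)+O(\|h\|^\gamma)$$
for some continuous polynomial $\Phi$. By Taylor's theorem, this holds whenever $G$ is $C^\gamma$ near $x$.

**Definition 2.1** (Tame Space). A Banach space is *tame* if it has a shrinking Schauder basis with basis constant at most $2$ and is isometric to a subspace of $C(K)$ for some countable compact $K$.

For countable compact $K$, the space $C(K)$ has an equivalent norm which is analytic away from the origin [6]. Hence every tame space has such a norm, and also a Lipschitz $C^\infty$ bump.

We write $(\mathcal P_1(E),\mathcal W_1)$ for the $1$-Wasserstein space over a separable Banach space $E$. By Kantorovich–Rubinstein duality, $\mathcal W_1(\nu,\nu')$ is the supremum of $\int g\,d\nu-\int g\,d\nu'$ over $1$-Lipschitz functions $g:E\to\mathbb R$. Barycenters in Banach spaces are Bochner integrals. If a Banach-valued map $Q$ is $L$-Lipschitz on a set containing the supports of $\nu$ and $\nu'$, then integration against couplings gives

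$$\Big\|\int Q\,d\nu-\int Q\,d\nu'\Big\|\le L\,\mathcal W_1(\nu,\nu').\tag{2.1}$$

### 2.2 Variation Spaces

Set $k_0=1$ and, for $m\ge1$,
$$k_m=2^{k_{m-1}},\qquad \eta_m=2^{m+4}\,k_{m-1}/k_m .$$
The growth of $k_m$ implies

$$\lim_{m\to\infty}C^m\eta_mk_m^{1-\theta}=0\qquad\text{for all }C,\theta>0.\tag{2.2}$$

Let $\mathbb I$ be the family of non-empty finite subsets of $\mathbb N_+$. We call $\max\sigma$ the *time* of $\sigma\in\mathbb I$. For $y:\mathbb I\to\mathbb R$ and an interval $J\subseteq\mathbb N_+$, the function $P_Jy$ retains the coordinates with time in $J$ and sets the others to zero. We put $P_n=P_{[1,n]}$ and $R_n=\mathrm{Id}-P_n$. Products and real functions act coordinatewise.

Let $|y|_m=\sup_{|\sigma|\le m}|y(\sigma)|$, and define
$$V_m(y)=\sup\sum_{i=1}^j\big|y(\sigma_i\cup\{t_i'\})-y(\sigma_i\cup\{t_i\})\big|.$$
The supremum is over $j\le k_m$, times $t_1<t_1'<\dots<t_j<t_j'$, and sets $\sigma_i$ with $|\sigma_i|=m$ and $\max\sigma_i\le t_i$. The case $t_i=\max\sigma_i$ is allowed. It ties the sets of size $m+1$ to those of size $m$.

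Put $\widetilde V_m(y)=\sup_JV_m(P_Jy)$. At most two of the intervals $[t_i,t_i']$ have exactly one endpoint in $J$. This gives the first of the inequalities

$$\widetilde V_m(y)\le V_m(y)+2|y|_{m+1},\qquad V_m(yz)\le|y|_{m+1}V_m(z)+|z|_{m+1}V_m(y),\tag{2.3}$$

and the second is the product rule for increments.

**Definition 2.2** (The Spaces $E$ and $Y_\mu$). A *weight* is a function $\mu:\mathbb I\to(0,1]$ which is bounded away from zero on the sets of each fixed size. The spaces $E$ and $Y_\mu$ are the closures of the finitely supported functions under the norms
$$\|y\|_E=\max\Big\{\sup_\sigma4^{-|\sigma|}|y(\sigma)|,\ \sup_m4^{-m-1}\widetilde V_m(y)\Big\},$$
$$\|y\|_{Y_\mu}=\max\Big\{\sup_\sigma\mu(\sigma)|y(\sigma)|,\ \sup_m\eta_m\widetilde V_m(y)\Big\}.$$

Each $P_J$ has norm at most one on these spaces. For $y\in E$ we have $|y|_m\le4^m\|y\|_E$ and $V_m(y)\le4^{m+1}\|y\|_E$.

### 2.3 Tree Spaces

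Let $\mathbb T$ be the tree with root $o$ in which each node of depth $t$ has $t+1$ children. We write $|u|$ for the depth of $u$, and $\mathbb T_u$ for the set consisting of $u$ and its descendants. A *branch* is an infinite path starting at $o$. A *segment* is a finite set of consecutive nodes of a branch. An *antichain* is a set which meets each branch at most once.

Consider families $x=(x_u)_{u\in\mathbb T}$ in which $x_u\in E$ is supported on the finitely many coordinates of time $|u|$. In particular, $x_o=0$. For a segment $I$, put $x_I=\sum_{u\in I}x_u$, and let
$$M_u(x)=\sup\{\|x_I\|_E:\ I\subseteq\mathbb T_u\text{ is a segment}\}.$$

**Definition 2.3** (The Spaces $X_r$). For $1<r\le\infty$, the space $X_r$ is the closure of the finitely supported families under the norm
$$\|x\|=\sup\Big\{j^{\frac1r-1}\sum_{i=1}^jM_{u_i}(x):\ \{u_1,\dots,u_j\}\text{ is an antichain}\Big\}.$$

The norm of $X_\infty$ is $M_o$. For $r<\infty$, every antichain $\mathcal A$ satisfies

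$$\#\{u\in\mathcal A:M_u(x)\ge\tau\}\le(\|x\|/\tau)^r\qquad(\tau>0).\tag{2.4}$$

We also write $P_n$ for truncation at depth $n$, and $R_n=\mathrm{Id}-P_n$. Both have norm at most one on $X_r$.

For a branch $b$, the restriction $x_b=\sum_{u\in b}x_u\in E$ satisfies $\|x_b\|_E\le\|x\|$. The series converges uniformly in $b$, so $b\mapsto x_b$ is continuous on the compact space of branches. Conversely, placing $P_{\{t\}}y$ at the node of depth $t$ on $b$, for every $t$, defines a linear isometry $i_b:E\to X_r$. The map $b\mapsto i_by$ is continuous as well.

**Proposition 2.4.** *The spaces $Y_\mu$ and $X_r$, $1<r\le\infty$, are tame.*

The proof is in Section 5.5.

### Notation and Terminology

The symbol $\mathbb E_v$ denotes the expectation over a random branch $b$ which passes through $v$ and then chooses each child uniformly. For sets of integers, $A<A'$ means that every element of $A$ is below every element of $A'$. The letter $C$ denotes constants which may change from line to line.

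## 3. Main Results

### 3.1 A Randomized Retraction onto the Branches

Let $X=X_{3/2}$. By Proposition 2.4, $X_\infty$ has a norm $\|\cdot\|_*$ which is smooth away from zero and satisfies $M_o\le\|\cdot\|_*\le C_0M_o$. For $x\in X$, put $S_u(x)=\|x\mathbf 1_{\mathbb T_u}\|_*$. Then $S_u$ is a seminorm, $M_u\le S_u\le C_0M_u$, and $S_u^2$ is $C^1$.

Given $x$, we draw a branch by starting at $o$ and moving from each node $v$ to its child $u$ with probability
$$\pi_u(x)=\frac{S_u(x)^2}{\sum_{u'\text{ child of }v}S_{u'}(x)^2}.$$
If the denominator vanishes, we move uniformly. Let $w_u(x)$ be the probability of visiting $u$, and let $\Pi_x$ be the law of $x_b$. This is a compactly supported probability measure on $E$.

**Theorem 3.1** (Randomized Retraction). *The map $\Pi:X\to\mathcal P_1(E)$ is Lipschitz, and $\Pi_{i_by}=\delta_y$ for every branch $b$ and every $y\in E$.*

### 3.2 Order One: No Gain of Regularity

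The *checkpoints* of a finite or infinite set $\sigma=\{s_1<s_2<\cdots\}$ are defined by $m_1=1$ and $m_{i+1}=m_i+s_{m_i}$, for as long as $m_i\le|\sigma|$. For finite $\sigma$, let $\ell(\sigma)$ be the number of checkpoints not exceeding $|\sigma|$. Then $1\le\ell(\sigma)\le|\sigma|$. Along the initial segments of an infinite set, $\ell$ tends to infinity, but it can do so arbitrarily slowly.

Fix smooth functions $q,\chi:\mathbb R\to[0,1]$ such that $q(1)=1$, $\chi=1$ on the support of $q$, and $\chi$ is supported in $[1/2,2]$. For $y\in E$, define
$$\xi_y(\sigma)=\prod_\tau\chi(y(\tau)),\qquad Q(y)(\sigma)=\xi_y(\sigma)\,q(y(\sigma)),$$
where $\tau$ runs over the non-empty initial segments of $\sigma$, including $\sigma$ itself.

**Theorem 3.2** (Failure of $C^1$-Fine Approximation). *Let $X=X_{3/2}$ and $Y=Y_\mu$, with $\mu(\sigma)=4^{-|\sigma|}/\ell(\sigma)$. The barycenter*
$$F(x)=\int_EQ\,d\Pi_x$$
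*defines a $C^1$ map $F:X\to Y$ which is Lipschitz on bounded sets. If $G:B_X\to Y$ is differentiable and $\|DF-DG\|\le1/16$ on $B_X$, then there is a point $x_*\in B_X$ such that:*

1. *$G$ has no expansion of any order $\gamma>1$ at $x_*$;*
2. *$DG$ is not uniformly continuous on any neighbourhood of $x_*$.*

### 3.3 Higher Orders: Smoother Data Do Not Help

**Theorem 3.3** (Failure at Every Level of Smoothness). *Let $d\in\mathbb N_+$ and $d<r<p<d+1$. Let $X=X_r$ and $Y=Y_\mu$, with $\mu(\sigma)=4^{-p|\sigma|}$. Then*
$$F(x)=\sum_{u\in\mathbb T}|x_u|^p$$
*defines a map $F:X\to Y$ which is of class $C^\gamma$ for every $\gamma\in[1,p)$. If $G:B_X\to Y$ is differentiable and $\|DF-DG\|\le4^{-p-1}$ on $B_X$, then at some point of $B_X$ the map $G$ has no expansion of any order $\gamma'>p$.*

## 4. Applications

### 4.1 One Space for All Orders

**Corollary 4.1.** *There is a tame space $Z$ with the following properties.*

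1. *Some $C^1$ map $F:Z\to Z$ satisfies (1.2) for every $G:B_Z\to Z$ with locally uniformly continuous derivative.*
2. *For all $1\le\gamma<\gamma'<\infty$, some $C^\gamma$ map $F:Z\to Z$ satisfies (1.2) for every $G:B_Z\to Z$ which is locally $C^{\gamma'}$.*

*Proof.* Take the pair of spaces from Theorem 3.2, and one pair from Theorem 3.3 for each non-integer rational $p>1$. Let $Z$ be the $c_0$-sum of all these spaces. It is tame: interleave the bases, and take the one-point compactification of the disjoint union of the compacta.

Each $F:X\to Y$ becomes a self-map of $Z$ after composition with the projection onto $X$ and the inclusion of $Y$. An approximant on $Z$ gives an approximant from $B_X$ to $Y$, with the same regularity and no larger error, by restriction and projection. Multiplying $F$ by a constant therefore gives (1.2). For (2), choose $p\in(\gamma,\gamma')$. ∎

In particular, the question of Section 1 has a negative answer for every $k\ge2$. By [7], every *real-valued* $C^1$ function on $Z$ is $C^1$-finely approximable by $C^\infty$ functions. So each coordinate of $F$ can be smoothed, although $F$ cannot.

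### 4.2 Diffeomorphisms

Let $F$ be as in Corollary 4.1(2). The shear $(x,y)\mapsto(x,y+F(x))$ is a $C^\gamma$ diffeomorphism of $Z\oplus_\infty Z$. Its $C^1$ distance on the unit ball from every $C^{\gamma'}$ map exceeds one, as is seen by setting $y=0$ and taking the second component.

### 4.3 Operator Learning with Derivatives

Continuous operators between Banach spaces with Schauder bases can be approximated on compact sets by encoding the input, applying a finite-dimensional approximator, and decoding [11]. Corollary 4.1 limits how far such guarantees can be strengthened. No family of $C^\infty$ models on $Z$ is universal for the $C^1$ norm on the unit ball. This holds for every architecture, and even if the operators to be learned have any prescribed finite number of bounded derivatives.

## 5. Proof of Main Results

Section 5.1 contains the lemmata shared by the two counterexamples. Sections 5.2–5.4 prove the three theorems, and Section 5.5 proves Proposition 2.4.

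### 5.1 Technical Lemmata

Let $A_1<A_2<\cdots$ be subsets of $\mathbb N_+$ with $|A_j|=k_j$. We call them *blocks*, and we put $T_0=0$ and $T_j=\max A_j$. The associated *test vector* $y$ is defined by
$$a_j(t)=\frac{\#\{n\in A_j:n>t\}}{k_j},\qquad y(\{s_1<\dots<s_m\})=\prod_{j=1}^ma_j(s_j).$$
Each $a_j$ is non-increasing, equals $1$ below $\min A_j$, and vanishes from $T_j$ on.

**Lemma 5.1** (Test Vectors). *Let $y$ be a test vector and $m\ge1$.*

1. *We have $y\in E$, $\|y\|_E\le1/4$ and $\|R_{T_{m-1}}y\|_E\le3\cdot4^{-m}$.*
2. *The vector $P_{T_{m-1}}y$ depends only on $A_1,\dots,A_{m-1}$.*
3. *Let $y'$ be a test vector with the same blocks, except that $A_m=\{n_i\}$ is replaced by $\{n_i'\}$, where $n_1<n_1'<n_2<n_2'<\cdots$. Then $\|y-y'\|_E\le k_{m-1}/k_m$.*

*Proof.* If $|\sigma|=j$ and $t\ge\max\sigma$, then

$$y(\sigma\cup\{t\})=y(\sigma)\,a_{j+1}(t).\tag{5.1}$$

For $t=\max\sigma$ this holds because $y(\sigma)\ne0$ forces $t<T_j$, and hence $a_{j+1}(t)=1$. Since $a_{j+1}$ is monotone, $V_j(y)\le1$, and $\widetilde V_j(y)\le3$ by (2.3). The vector $R_{T_{m-1}}y$ vanishes on sets of size less than $m$. These facts give (1). Part (2) holds because $a_j=1$ on $[1,T_{m-1}]$ for $j\ge m$.

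In (3) we have $|a_m-a_m'|\le1/k_m$. So $y-y'$ is bounded by $1/k_m$, and it vanishes on sets of size less than $m$. Therefore $\widetilde V_j(y-y')$ is zero for $j<m-1$ and is at most $2k_{m-1}/k_m$ for $j=m-1$. For $j\ge m$ it is at most $3/k_m$, by (5.1) and (2.3). The weights in the norm of $E$ now give the bound. ∎

**Lemma 5.2** (Averaging Suppresses Polynomials). *Let $v$ be a node of depth $T$, and let $z\in E$ satisfy $P_Tz=0$. Every bounded $j$-linear map $\Gamma$ on $X_r$ satisfies*
$$\|\mathbb E_v\Gamma(i_bz,\dots,i_bz)\|\le(T+1)^{\frac jr-1}\,\|\Gamma\|\,\|z\|_E^j.$$

*Proof.* Put $N=T+1$. Choose branches $b_1,\dots,b_N$, one through each child of $v$, and let $h_n=i_{b_n}z$. Consider a signed sum $h=\sum_n\pm h_n$. A segment meets the support of at most one $h_n$, so $M_u(h)\le\|z\|_E$ for all $u$. Moreover, $M_u(h)=0$ unless $u$ lies on some $b_n$, and an antichain contains at most $N$ such nodes. Hence $\|h\|\le N^{1/r}\|z\|_E$.

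Let $\epsilon_n^1,\dots,\epsilon_n^{j-1}$, $n\le N$, be independent random signs, and let $\epsilon_n^j=\prod_{i<j}\epsilon_n^i$. Then
$$\sum_n\Gamma(h_n,\dots,h_n)=\mathbb E\,\Gamma\Big(\sum_n\epsilon_n^1h_n,\dots,\sum_n\epsilon_n^jh_n\Big),$$
which has norm at most $N^{j/r}\|\Gamma\|\|z\|_E^j$. Divide by $N$ and average over the branches $b_n$. ∎

The next lemmata show that a small Lipschitz perturbation cannot erase the fine structure of $F$.

**Setting 5.3.** Let $1<r<\infty$, let $\mu$ be a weight, and put $X=X_r$ and $Y=Y_\mu$. The maps $F,G:B_X\to Y$ are continuous and satisfy the following.

1. $F(i_by)(\sigma)=1$ whenever $y\in B_E$ equals $1$ on every non-empty initial segment of $\sigma$.
2. The difference $H=F-G$ is $1$-Lipschitz, $\|H\|\le1$, and $H(x)(\{s\})\le1/4$ for all $x$ and $s$.

A *position of stage $m\ge1$* consists of blocks $A_1,\dots,A_{m-1}$, a set of *markers* $\rho=\{s_1,\dots,s_{m-1}\}$, a node $v$ of depth $T_{m-1}$, and an infinite set $\Lambda\subseteq\mathbb N_+$, such that
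$$s_1<A_1<s_2<\dots<s_{m-1}<A_{m-1}<\Lambda.$$
Given an infinite set $\mathbf n\subseteq\Lambda$, cut it into consecutive blocks of sizes $k_m,k_{m+1},\dots$ and append these to $A_1,\dots,A_{m-1}$. Let $y(\mathbf n)$ be the resulting test vector, and put
$$\Psi(\mathbf n)=\mathbb E_vH(i_by(\mathbf n))\in Y.$$
The position is *good* if

$$\Psi(\mathbf n)(\rho\cup\{s\})\le c_m:=\tfrac12-2^{-m-1}\qquad\text{whenever }s\in\Lambda\text{ and }s<\mathbf n\subseteq\Lambda.\tag{5.2}$$

A *successor* is a position of stage $m+1$ obtained by adding a marker and a block from $\Lambda$, replacing $v$ by a descendant, and shrinking $\Lambda$. By Setting 5.3(2), the position of stage $1$ with $\Lambda=\mathbb N_+$ is good.

**Lemma 5.4** (Propagation Across Scales). *Every good position has good successors whose new marker is arbitrarily large.*

*Proof.* Let the stage be $m$. Put $k=k_m$ and $\varepsilon=2^{-m-3}/(4k+6)$.

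**Step 1 – Stabilizing the Coordinates.** Let $f$ be a bounded real function of the infinite subsets of $\Lambda$. Suppose that, for some $n$, it varies by at most $\varepsilon/2$ among sets which share their first $n$ elements. Colour the $n$-element sets by the approximate value of $f$. Ramsey's theorem then gives an infinite subset of $\Lambda$ on whose infinite subsets $f$ stays within $\varepsilon$ of a constant.

Let $s<\mathbf n$, $s<t$ and $t\notin\mathbf n$. Say that $t$ has *rank* $i$ if exactly $i$ elements of $\mathbf n$ lie below $t$. For a fixed rank, the triple $(s,t,\mathbf n)$ is encoded by the infinite set $\{s,t\}\cup\mathbf n$. Lemma 5.1(1)–(2) and the Lipschitz property of $H$ show that the preceding argument applies to the following $k+2$ functions. After shrinking $\Lambda$, there are thus constants $\theta,\theta_0,\dots,\theta_k$ such that
$$|\Psi(\mathbf n)(\rho\cup\{s\})-\theta|\le\varepsilon,$$
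$$|\Psi(\mathbf n)(\rho\cup\{s,t\})-\theta_i|\le\varepsilon\qquad\text{if }t\text{ has rank }i\le k,$$
for all such $s,t,\mathbf n$ taken from $\Lambda$. By (5.2), $\theta\le c_m+\varepsilon$.

**Step 2 – Comparing $\theta$ with $\theta_0$.** Choose $s^1<t^1<\dots<s^k<t^k<\mathbf n$ in $\Lambda$. In the definition of $V_m$, use the sets $\rho\cup\{s^i\}$ and the intervals $[s^i,t^i]$. This gives
$$k\,(|\theta_0-\theta|-2\varepsilon)\le V_m(\Psi(\mathbf n))\le1/\eta_m.$$
Hence $|\theta_0-\theta|\le2\varepsilon+2^{-m-4}$.

**Step 3 – Comparing $\theta_0$ with $\theta_k$.** Choose in $\Lambda$
$$s<t_1<n_1<t_1'<n_1'<t_2<\dots<t_k<n_k<t_k'<n_k'<\mathbf n'',$$
with $\mathbf n''$ infinite. Let $\mathbf n=\{n_1,\dots,n_k\}\cup\mathbf n''$ and $\mathbf n'=\{n_1',\dots,n_k'\}\cup\mathbf n''$, and put $\Delta=\Psi(\mathbf n)-\Psi(\mathbf n')$. By Lemma 5.1(3), $\|\Delta\|_Y\le k_{m-1}/k_m$. Therefore $V_m(\Delta)\le2^{-m-4}$.

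The time $t_i$ has rank $i-1$ for both sequences. The time $t_i'$ has rank $i$ for $\mathbf n$ and rank $i-1$ for $\mathbf n'$. So the increment
$$\Delta(\rho\cup\{s,t_i'\})-\Delta(\rho\cup\{s,t_i\})$$
is within $4\varepsilon$ of $\theta_i-\theta_{i-1}$. Summing over $i$ gives $|\theta_k-\theta_0|\le4k\varepsilon+2^{-m-4}$.

**Step 4 – Choosing the Successor.** Choose $s_m\in\Lambda$ as large as desired, and then a $k$-element set $A_m\subseteq\Lambda$ above it. Discard the elements of $\Lambda$ up to $\max A_m$. For $t<\mathbf n$ in the remaining set, $t$ has rank $k$ for $A_m\cup\mathbf n$. Steps 1–3 give
$$\Psi(A_m\cup\mathbf n)(\rho\cup\{s_m,t\})\le c_m+2^{-m-3}+(4k+4)\varepsilon.$$
The left side is the average of
$$\mathbb E_{v'}H\big(i_by(A_m\cup\mathbf n)\big)(\rho\cup\{s_m,t\})$$
over the finitely many descendants $v'$ of $v$ at depth $\max A_m$. Stabilize these functions of $(t,\mathbf n)$ as in Step 1, and choose the node $v'$ with the smallest constant. Its function is bounded by
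$$c_m+2^{-m-3}+(4k+6)\varepsilon=c_{m+1}.$$
This is (5.2) at stage $m+1$. ∎

The *base point* of a position $\mathfrak p$ of stage $m$ is $x_{\mathfrak p}=i_bP_{T_{m-1}}y(\mathbf n)$, where $b$ passes through $v$. By Lemma 5.1(2), it depends on neither $\mathbf n$ nor $b$.

**Lemma 5.5** (The Approximant Oscillates). *Let $\mathfrak p$ be a good position of stage $m$. There are a set $\sigma=\rho\cup\{s\}$, with $s\in\Lambda$, and a vector $z\in E$, with $P_{T_{m-1}}z=0$ and $\|z\|_E\le3\cdot4^{-m}$, such that*
$$\|\mathbb E_vG(x_{\mathfrak p}+i_bz)-G(x_{\mathfrak p})\|_Y\ge\mu(\sigma)/4.$$

*Proof.* Since $G(x_{\mathfrak p})\in Y$, its coordinate at $\rho\cup\{s\}$ tends to zero as $s\to\infty$. Choose $s\in\Lambda$ so that this coordinate is at most $1/4$. Then choose $\mathbf n\subseteq\Lambda$ above $s$, and let $z=R_{T_{m-1}}y(\mathbf n)$. For every branch through $v$ we have $x_{\mathfrak p}+i_bz=i_by(\mathbf n)$.

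The $j$-th element of $\sigma$ precedes the $j$-th block, so $y(\mathbf n)$ equals $1$ on the initial segments of $\sigma$. Setting 5.3(1) and (5.2) give $\mathbb E_vG(i_by(\mathbf n))(\sigma)\ge1/2$. Thus the $\sigma$-coordinate of the difference is at least $1/4$. ∎

Using Lemma 5.4, fix a sequence $\mathfrak p_1,\mathfrak p_2,\dots$ of good positions, where $\mathfrak p_m$ has stage $m$, each is a successor of the previous one, and the markers satisfy $s_m\ge2^{m^2}$. The blocks define a test vector $y_*$, and the nodes lie on a branch $b_*$. Put $x_*=i_{b_*}y_*$. By Lemma 5.1,

$$\|x_*\|\le1/4,\qquad\|x_*-x_{\mathfrak p_m}\|\le3\cdot4^{-m}.\tag{5.3}$$

**Lemma 5.6** (No Expansion at the Limit Point). *Let $d\in\mathbb N_+$ with $d<r$, and let $p<d+1$. Suppose that $\mu(\sigma)\ge c\,4^{-p|\sigma|}$ for some $c>0$ and all $\sigma$. Then $G$ has no expansion of any order $\gamma>p$ at $x_*$.*

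*Proof.* Suppose that there is one. Decreasing $\gamma$, we may assume $p<\gamma\le d+1$. The terms of degree greater than $d$ can then be absorbed into the remainder, so $G(x_*+h)=\Phi(h)+O(\|h\|^\gamma)$ with $\deg\Phi\le d$.

Apply Lemma 5.5 to $\mathfrak p_m$. By (5.3), the difference
$$\Phi(x_{\mathfrak p_m}-x_*+i_bz)-\Phi(x_{\mathfrak p_m}-x_*)$$
is a sum of $j$-linear maps evaluated at $i_bz$, for $1\le j\le d$, whose norms are bounded independently of $m$. Since $T_{m-1}>2^{(m-1)^2}$ for $m\ge2$, Lemma 5.2 gives, for large $m$,
$$\tfrac c4\,4^{-pm}\le C\,2^{-(m-1)^2(1-d/r)}+C\,4^{-\gamma m}.$$
This fails as $m\to\infty$. ∎

### 5.2 Proof of Theorem 3.1

**Step 1 – The Retraction Property.** Let $x=i_by$. At a node $v\in b$, all children off $b$ have $S_u(x)=0$. So the random branch follows $b$ for as long as $R_{|v|}y\ne0$. If $R_{|v|}y=0$, then every continuation gives the restriction $y$. Hence $\Pi_x=\delta_y$.

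**Step 2 – Reduction to a Sum over Nodes.** Fix a $1$-Lipschitz function $g:E\to\mathbb R$, a depth $n$, and $\varepsilon>0$. Temporarily replace $S_u$ by $\widehat S_u=(S_u^2+\varepsilon)^{1/2}$ in the definitions of $\pi_u$ and $w_u$. The functions $\widehat S_u$ are positive and $C^1$, and they satisfy $\widehat S_u\ge M_u$ and $|\partial_h\widehat S_u|\le C_0M_u(h)$. Let
$$f(x)=\sum_{|u|=n}w_u(x)\,g(x_{[o,u]}),$$
where $[o,u]$ is the segment from $o$ to $u$. It suffices to bound the Lipschitz constant of $f$ independently of $g$, $n$ and $\varepsilon$. Indeed, letting $\varepsilon\to0$ and then $n\to\infty$ gives the same bound for $x\mapsto\int g\,d\Pi_x$, and duality completes the proof.

On a line with direction $h$, the function $f$ is locally Lipschitz, and we may differentiate it almost everywhere. The derivatives of the factors $g(x_{[o,u]})$ contribute at most $\|h\|$. The derivatives of the weights contribute
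$$\sum_{|v|<n}w_v\sum_{u\text{ child of }v}(\partial_h\pi_u)\,\bar g_u,$$
where $\bar g_u$ is the conditional mean of $g$ given that the path visits $u$.

Let $S_v^*$ be the largest value of $\widehat S_u(x)$ over the children $u$ of $v$. We have $\sum_u\partial_h\pi_u=0$ and $|\bar g_u-g(x_{[o,v]})|\le M_u(x)\le S_v^*$. So the last sum is bounded in absolute value by
$$\Sigma=\sum_{|v|<n}w_v\,S_v^*\sum_{u\text{ child of }v}|\partial_h\pi_u|.$$

**Step 3 – The Estimate at One Node.** Choose a child $u_0$ of $v$ which attains $S_v^*$. Call the other children *light*; they satisfy $\pi_u\le1/2$. With $\lambda_u=\partial_h\widehat S_u/\widehat S_u$ we have
$$\partial_h\pi_u=2\pi_u\Big(\lambda_u-\sum_{u'}\pi_{u'}\lambda_{u'}\Big).$$
These derivatives sum to zero, so
$$\sum_u|\partial_h\pi_u|\le2\sum_{u\text{ light}}|\partial_h\pi_u|\le\sum_{u\text{ light}}\pi_u\big(8|\lambda_u|+4|\lambda_{u_0}|\big).$$
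Now $\pi_uS_v^*/\widehat S_u=\sqrt{\pi_u\pi_{u_0}}\le\sqrt{\pi_u}$ and $M_{u_0}(h)\le M_v(h)$. Therefore

$$S_v^*\sum_u|\partial_h\pi_u|\le C_0\sum_{u\text{ light}}\big(8\sqrt{\pi_u}\,M_u(h)+4\pi_uM_v(h)\big).\tag{5.4}$$

**Step 4 – Summation over the Tree.** Let $\mathcal L_0=\{o\}$. For $j\ge1$, let $\mathcal L_j$ be the set of light nodes $u$ such that $[o,u]$ contains exactly $j$ light nodes. Each $\mathcal L_j$ is an antichain. Hence $\sum_{u\in\mathcal L_j}w_u\le1$, and (2.4) with $r=3/2$ gives
$$\sum_{u\in\mathcal L_j}M_u(h)^2\le\|h\|^2\sum_{i\ge1}i^{-4/3}\le4\|h\|^2.$$
By the Cauchy–Schwarz inequality, $\sum_{u\in\mathcal L_j}\sqrt{w_u}\,M_u(h)\le2\|h\|$.

Let $u^-$ be the parent of $u\in\mathcal L_j$, where $j\ge1$. It lies in $\mathbb T_a$ for exactly one $a\in\mathcal L_{j-1}$. We have $w_{u^-}\le w_a\le2^{-(j-1)}$ and $M_{u^-}(h)\le M_a(h)$. Consequently,
$$\sum_{u\in\mathcal L_j}w_{u^-}\sqrt{\pi_u}\,M_u(h)=\sum_{u\in\mathcal L_j}\sqrt{w_{u^-}w_u}\,M_u(h)\le2\cdot2^{-(j-1)/2}\|h\|,$$
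$$\sum_{u\in\mathcal L_j}w_uM_{u^-}(h)\le\sum_{a\in\mathcal L_{j-1}}w_aM_a(h)\le2\cdot2^{-(j-1)/2}\|h\|.$$
Together with (5.4), these give
$$\Sigma\le24C_0\|h\|\sum_{j\ge1}2^{-(j-1)/2}\le82C_0\|h\|.$$
Thus $\Pi$ is $(1+82C_0)$-Lipschitz. ∎

### 5.3 Proof of Theorem 3.2

**Step 1 – Lipschitz Bounds.** Let $y,y'$ lie in a fixed bounded subset of $E$. A coordinate of size $j$ changes by at most $4^j\|y-y'\|_E$. Summing over the initial segments gives

$$|\xi_y-\xi_{y'}|_m+|Q(y)-Q(y')|_m\le C4^m\|y-y'\|_E.\tag{5.5}$$

Since $\chi q=q$, we have $Q(y)(\sigma\cup\{t\})=\xi_y(\sigma)\,q(y(\sigma\cup\{t\}))$ for every $t\ge\max\sigma$. Therefore
$$V_m(Q(y)-Q(y'))\le|\xi_y-\xi_{y'}|_m\,V_m(q(y))+V_m(q(y)-q(y')).$$
Here $V_m(q(y))\le CV_m(y)\le C4^m$. For the last term, write
$$q(y)-q(y')=(y-y')\int_0^1q'(y'+\theta(y-y'))\,d\theta$$
and use (2.3). We obtain

$$\widetilde V_m(Q(y)-Q(y'))\le C16^m\|y-y'\|_E.\tag{5.6}$$

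By (5.5), (5.6) and (2.2), $Q$ is Lipschitz on bounded sets for the norm of $Y$. It preserves finite support, so it maps $E$ into $Y$. Theorem 3.1 and (2.1) now show that $F$ is Lipschitz on bounded sets and that $F(i_by)=Q(y)$.

**Step 2 – Each Truncation $P_nF$ is $C^1$.** The value $Q(y)(\sigma)$ involves only coordinates of time at most $\max\sigma$. Hence
$$F(x)(\sigma)=\sum_{|u|=\max\sigma}w_u(x)\,Q(x_{[o,u]})(\sigma).$$
The term indexed by $u$ vanishes on the open set $\{x_u(\sigma)<1/2\}$. On the open set $\{x_u(\sigma)>0\}$, all the denominators occurring in $w_u$ are positive, so the term is $C^1$ there. These two sets cover $X$, and $P_nF$ has finitely many coordinates. Thus $P_nF$ is $C^1$.

**Step 3 – The Tails Have Small Local Lipschitz Constants.** Fix $x^0\in X$ and $L\in\mathbb N_+$. For each $m$, choose $n(m)\ge1$ with $\|R_{n(m)}x^0\|<4^{-m-1}$. Define
$$\bar m_1=1,\qquad\bar m_{i+1}=\bar m_i+n(\bar m_i),\qquad\delta=4^{-\bar m_{L+1}-1},\qquad n=n(\bar m_{L+1}).$$
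Let $U$ be the set of all restrictions $x_b$ with $\|x-x^0\|<\delta$.

Suppose that $y=x_b\in U$, that $|\tau|\le m\le\bar m_{L+1}$, and that $y(\tau)\ge1/2$. Then $x_b^0(\tau)\ge1/2-4^m\delta\ge1/4$. By the choice of $n(m)$, this forces $\max\tau\le n(m)$.

Now suppose that $y\in U$, $Q(y)(\sigma)\ne0$ and $\ell(\sigma)\le L$. Then $y\ge1/2$ on every initial segment of $\sigma$. By induction and the preceding paragraph, the checkpoints of $\sigma$ satisfy $m_i\le\bar m_i$ for $i\le\ell(\sigma)+1$. So $|\sigma|<\bar m_{L+1}$, and hence $\max\sigma\le n$.

It follows that, on $U$, the map $R_nQ$ vanishes at all coordinates with $\ell(\sigma)\le L$. These include all coordinates with $|\sigma|\le L$. By (5.5) and (5.6), its Lipschitz constant on $U$ is at most
$$\varepsilon_L=C/L+C\sup_{m\ge L}16^m\eta_m,$$
where $C$ does not depend on $L$. By (2.2), $\varepsilon_L\to0$. By (2.1) and Theorem 3.1, $R_nF$ is $C\varepsilon_L$-Lipschitz near $x^0$.

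We have shown that, for every $\varepsilon>0$, the map $F$ is near $x^0$ the sum of a $C^1$ map and an $\varepsilon$-Lipschitz map. As $\varepsilon\to0$, the derivatives at $x^0$ of the $C^1$ parts form a Cauchy family, and their limit is the derivative of $F$ at $x^0$. So $F$ is differentiable everywhere. The same decomposition bounds the oscillation of $DF$ at $x^0$ by $2\varepsilon$. Hence $F$ is $C^1$.

**Step 4 – No Expansion of Order Greater than One.** Let $G$ be as in the theorem. Adding a constant, we may assume that $G(0)=F(0)$. Then $H=F-G$ is $1/16$-Lipschitz and bounded by $1/16$. Since $\mu(\{s\})=1/4$ and $F(i_by)=Q(y)$, Setting 5.3 holds. Let $x_*$ be the point in (5.3).

For every $p\in(1,2)$ there is $c>0$ such that $\mu(\sigma)\ge4^{-|\sigma|}/|\sigma|\ge c\,4^{-p|\sigma|}$. Lemma 5.6 with $d=1$ proves (1).

**Step 5 – No Uniformly Continuous Derivative.** Suppose that $DG$ has a modulus of continuity $\omega$ on the ball of radius $\delta$ around $x_*$. Choose a checkpoint $m=m_L$ of the infinite sequence of markers such that $6\cdot4^{-m}<\delta$. The checkpoints $m_1,\dots,m_L$ are determined by the first $m-1$ markers, and hence by $\mathfrak p_m$.

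Let $n\ge1$. By Lemma 5.4, we can continue $\mathfrak p_m$ through $n$ good successors, choosing the $m$-th marker greater than $n$. This gives a good position $\mathfrak q$ of stage $m+n$, whose node $v$ has depth greater than $n$. Let $\sigma$ and $z$ be given by Lemma 5.5 for $\mathfrak q$. Then $|\sigma|=m+n$, and the next checkpoint of $\sigma$ after $m$ exceeds $m+n$. So $\ell(\sigma)=L$.

For branches through $v$, the points $x_{\mathfrak q}$ and $x_{\mathfrak q}+i_bz$ lie within $3\cdot4^{-m}$ of $x_{\mathfrak p_m}$, by Lemma 5.1. By (5.3), they lie in the ball under consideration. The derivative $DG$ is bounded on $B_X$. Expanding $G$ to first order at $x_{\mathfrak q}$ and applying Lemma 5.2 with $j=1$, we get
$$\frac{4^{-m-n}}{4L}\le\|\mathbb E_vG(x_{\mathfrak q}+i_bz)-G(x_{\mathfrak q})\|_Y\le3\cdot4^{-m-n}\Big(Cn^{-1/3}+\omega(3\cdot4^{-m-n})\Big).$$
Dividing by $4^{-m-n}$ and letting $n\to\infty$ gives a contradiction. This proves (2). ∎

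### 5.4 Proof of Theorem 3.3

Put $\alpha=p-d$ and fix $\beta\in(0,\alpha)$. Let $\psi$ be the $d$-th derivative of $t\mapsto|t|^p$. It is $\alpha$-Hölder on $\mathbb R$ and positively homogeneous of degree $\alpha$.

**Step 1 – The Estimate on One Segment.** We claim that if $y,y',h_1,\dots,h_d\in E$ are finitely supported and have norm at most $R$, then

$$\|(\psi(y)-\psi(y'))\,h_1\cdots h_d\|_Y\le CR^{p-\beta}\|y-y'\|_E^\beta.\tag{5.7}$$

By homogeneity we may take $R=1$. Let $\delta=\|y-y'\|_E\le2$ and $\Delta=\psi(y)-\psi(y')$. Then $|\Delta|_m\le C4^{\alpha m}\delta^\alpha$. This bounds the weighted supremum in the norm of $Y$, as required.

By concavity, $V_m(\psi(y))\le Ck_m^{1-\alpha}V_m(y)^\alpha$, and likewise for $y'$. We also have $V_m(\Delta)\le2k_m|\Delta|_{m+1}$. Hence
$$V_m(\Delta)\le C4^{\alpha m}k_m\min\{k_m^{-\alpha},\delta^\alpha\}\le C4^{\alpha m}k_m^{1-(\alpha-\beta)}\delta^\beta.$$
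By (2.3),
$$\widetilde V_m(\Delta h_1\cdots h_d)\le C4^{pm}k_m^{1-(\alpha-\beta)}\delta^\beta.$$
Multiplying by $\eta_m$ and using (2.2) proves (5.7).

**Step 2 – Decomposing the Tree into Segments.** Let $x\ne x'$ and $h^1,\dots,h^d$ be vectors of norm at most one in $X$, supported at depth at most $n$. Let $M_u^*$ be the maximum of $M_u$ over the $d+3$ vectors
$$x,\quad x',\quad\frac{x-x'}{\|x-x'\|},\quad h^1,\dots,h^d.$$
Join each node of depth less than $n$ to one child $u$ for which $M_u^*$ is largest. This partitions the nodes of depth at most $n$ into segments $I$. Let $M_I^*\le1$ be the value of $M^*$ at the first node of $I$.

For $\tau>0$, the set $\{u:M_u^*\ge\tau\}$ is finite and closed under taking ancestors. A segment which starts in this set contains one of its leaves, since it always follows a largest child. The leaves form an antichain, so (2.4) gives
$$\#\{I:M_I^*\ge\tau\}\le(d+3)\,\tau^{-r}.$$
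As $p>r$, it follows that $\sum_I(M_I^*)^p\le C$.

**Step 3 – Regularity of $F$.** On the finite-dimensional space $P_nX$, the map $F$ is $C^d$. The nodes of a segment have distinct depths, so
$$\big(D^dF(x)-D^dF(x')\big)[h^1,\dots,h^d]=\sum_I\big(\psi(x_I)-\psi(x_I')\big)\,h_I^1\cdots h_I^d.$$
We have $\|x_I-x_I'\|_E\le M_I^*\|x-x'\|$. By (5.7) and Step 2, the sum has norm at most $C\|x-x'\|^\beta$, with $C$ independent of $n$.

All derivatives of $F$ of order at most $d$ vanish at zero. By homogeneity and integration, they are therefore bounded and uniformly continuous on bounded sets of finitely supported vectors. They extend to $X$ by density, and the identities
$$D^jF(x+h)-D^jF(x)=\int_0^1D^{j+1}F(x+\theta h)\,h\,d\theta\qquad(j<d)$$
pass to the limit. So $F:X\to Y$ is of class $C^{d+\beta}$ for every $\beta<\alpha$. Moreover, $F(i_by)=|y|^p$.

**Step 4 – Non-Approximability.** Normalize $G$ by $G(0)=F(0)$. Then $H=F-G$ is $4^{-p-1}$-Lipschitz and bounded by $4^{-p-1}=\mu(\{s\})/4$. Thus Setting 5.3 holds, and Lemma 5.6 completes the proof. ∎

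### 5.5 Supporting Results and Proofs

*Proof of Proposition 2.4.* The norm of $Y_\mu$ is the supremum of the absolute values of two kinds of functionals. The first are the weighted coordinates $y\mapsto\mu(\sigma)y(\sigma)$. The second are $\eta_m$ times certain signed sums of at most $2k_m$ distinct coordinates, each of size $m$ or $m+1$.

A pointwise limit of such functionals along which $m\to\infty$, or along which the single coordinate keeps changing, is zero. A limit with $m$ fixed again has at most $2k_m$ non-zero coefficients, each equal to $\pm\eta_m$. So the pointwise closure of this norming set is countable and consists of finitely supported functionals. The same argument applies to the corresponding functionals on $E$, and to their compositions with the maps $x\mapsto x_I$.

The space $X_r$ is normed by $j^{1/r-1}$ times sums of $j$ such compositions with disjoint supports. The coefficients of these functionals tend to zero as $j\to\infty$. For fixed $j$, a pointwise limit is $j^{1/r-1}$ times a sum of $j$ limits of the preceding kind.

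In each case, then, the weak* closure $K$ of the norming set is countable and compact, and it consists of finitely supported functionals. Evaluation embeds the space isometrically into $C(K)$.

Finally, order the coordinates by time, and arbitrarily within each time. On vectors supported at a single time, the norm is a monotone function of the absolute values of the coordinates. So every partial sum projection is the sum of two operators of norm at most one, and the coordinate vectors form a basis with constant at most $2$. Every measure on $K$ is purely atomic, so by the Hahn–Banach theorem $K$ spans a dense subspace of the dual. Its elements are finitely supported, and hence the basis is shrinking. ∎
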